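# Bias and Dimension in Loss-based Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the value function of a Markov reward process be learned by minimizing the average of a loss over individual transitions, without fitting a transition model? We determine how many parameters such a loss needs. For $S$ states, a fixed discount factor and bias $\epsilon$, the answer is of order $\min\{S^2, S\log(1/\epsilon)\}$, up to a factor of $\log S$. The lower bound covers piecewise polynomial losses that are convex or have nondegenerate minimizers. It allows arbitrary conditioning and holds on typical instances. For zero bias, we show that exactly $S(S+1)/2$ parameters are needed among losses with continuous or identifiable minimizers. This second lower bound requires no smoothness and also applies to every convex loss.

## 1 Introduction

Methods for evaluating a policy from a fixed set of transitions fall into two families. Model-based methods fit the transition kernel by supervised learning and then solve the Bellman equation, using about $S^2$ parameters on $S$ states. Model-free methods keep only $O(S)$ parameters, but give up the form of supervised learning. They iterate towards a fixed point, solve a saddle-point problem (Antos et al., 2008; Sutton et al., 2009), or score pairs of independent transitions (Feng et al., 2019). This paper asks whether a method can have both few parameters and the form of ordinary empirical risk minimization.

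The natural candidates are known to fail. The squared temporal-difference (TD) error is biased under stochastic transitions, which is the *double sampling* problem (Baird, 1995; Chen and Jiang, 2019). The TD update is in general not a gradient (Barnard, 1993). However, these facts concern particular algorithms. They leave room for a different loss, perhaps with auxiliary parameters, from whose minimizer the value function can be computed.

Frongillo, Kash and Becker (2016) pose the general problem of determining how many parameters empirical risk minimization needs to compute a given statistic. The standard lower bounds count the linear equations that define a level set of the statistic (Ramaswamy and Agarwal, 2016; Frongillo and Kash, 2021; Finocchiaro et al., 2021). For value functions these are the $S$ Bellman equations, and we know of no previous lower bound above $S$.

| Method | Objective | Parameters | Bias |
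|---|---|---|---|
| Squared TD error | minimum, one transition | $S$ | nonzero |
| Kernel loss | minimum, two transitions | $S$ | $0$ |
| Gradient TD | saddle point, one transition | $2S$ | $0$ |
| Model fitting | minimum, one transition | $S^2$ | $0$ |
| Stacked loss (Theorem 3.4) | minimum, one transition | $O(S\log(1/\epsilon))$ | $\epsilon$ |
| Polar loss (Theorem 3.5) | minimum, one transition | $S(S+1)/2$ | $0$ |

*Table 1: Objectives for tabular policy evaluation with a fixed discount factor.*

Our contributions are as follows.

1. We show that bias $\epsilon$ requires $\Omega(\min\{S^2, S\log(1/\epsilon)/\log S\})$ parameters, for a class of losses that includes constrained and nonsmooth convex ones.
2. We match this bound up to the factor $\log S$ with convex quadratic losses. On the family of instances used in the lower bound, the match is up to constants.
3. We find the exact number of parameters needed for zero bias, $S(S+1)/2$, under the standard definition of elicitation complexity.

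## 2 Problem Setup

**Policy evaluation.** Fix a discount factor $\gamma\in(0,1)$. An observation is a triple $z=(s,r,s')\in[S]\times\{-1,1\}\times[S]$ of a state, a reward and a next state. Let $\mathcal P$ be the set of distributions of $z$ under which each value of $s$ has probability at least $1/(2S)$. Each $p\in\mathcal P$ determines a transition matrix $P$, a vector $R$ of mean rewards, and the value function
$$V(p)=A^{-1}R,\qquad A=\mathrm{Id}-\gamma P .$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the sup norm and its operator norm.

**Loss-based methods.** A *method of dimension* $k$ consists of a parameter set $U\subseteq\mathbb R^k$, a real-valued loss $\ell(u,z)$ and a link $\psi:U\to\mathbb R^S$. Its population objective is
$$L(u,p)=\mathbb E_{z\sim p}\,\ell(u,z).$$
The method has *bias at most $\epsilon$ at $p$* if $L(\cdot,p)$ attains its minimum on $U$ and every minimizer $u$ satisfies $\|\psi(u)-V(p)\|_\infty\le\epsilon$. The loss and link may depend on $S$, $\gamma$ and $\epsilon$. Since bias is a population quantity, additional data cannot remove it.

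**A local family.** Our quantitative lower bound uses only nearly uniform chains. Let $\Omega$ be the set of pairs $(P,R)$ with
$$P\mathbf 1=\mathbf 1,\qquad |P_{ss'}-1/S|\le S^{-2}\ \text{ for all } s,s',\qquad \|R\|_\infty\le 1/2 .$$
For $S\ge2$, we identify such a pair with the distribution $p(s,r,s')=(P_{ss'}+rR_s/S)/(2S)$. It has uniform states, transition matrix $P$ and mean rewards $R$. Thus $\Omega\subset\mathcal P$ is a convex body of dimension $S^2$, and $L$ is affine in $(P,R)$.

## 3 Analysis Framework and Main Results

### 3.1 Analysis Framework

Some restriction on the method is necessary, since one real number can encode an entire distribution (Frongillo and Kash, 2021). Our quantitative bound uses two assumptions.

**Assumption 3.1 (Curvature).** One of the following holds.

- **(C)** $U$ is closed and convex, and each $\ell(\cdot,z)$ is the restriction of a finite convex function on $\mathbb R^k$.
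- **(N)** $U=\mathbb R^k$ and each $\ell(\cdot,z)$ is $C^2$. For $p\in\Omega$, the objective has a minimizer $u(p)$, continuous in $p$, at which its Hessian is positive definite.

Case (C) allows kinks, constraints and multiple minimizers. Case (N) allows nonconvex losses.

**Assumption 3.2 (Degree $d\ge2$).** The link is continuous, and $U$ is a disjoint union of at most $d^k$ relatively open convex sets, called *pieces*. On each piece, every $\ell(\cdot,z)$ is a polynomial and $\psi=a/c$, where $a$ is a vector of polynomials and $c$ is a polynomial with no zero on the piece. All these polynomials have degree at most $d$.

The coefficients are unrestricted, and our bound depends only on $\log d$. An arrangement of $n$ hyperplanes has at most $(2n+1)^k$ faces. Hence sums of polynomially many squared, absolute, hinge and Huber terms in affine functions of $u$, with a linear link, have $d=\mathrm{poly}(S)$. Remark 3.6 treats smooth losses that are not polynomial.

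### 3.2 Main Results

**Theorem 3.3.** *Let $S\ge8$ and $\epsilon>0$. Suppose a method satisfies Assumptions 3.1 and 3.2, and has bias at most $\epsilon$ on a subset of $\Omega$ with at least half its volume. Then*
$$k\ \ge\ \min\left\{\frac{S^2}{8},\ \frac{S\,\log(2^{-40}/\epsilon)}{80\,\log(Sd/\gamma)}\right\}.$$

**Theorem 3.4.** *For every $\epsilon\in(0,1)$, there is a convex quadratic loss with a linear link that has bias at most $\epsilon$ on $\mathcal P$ and dimension*
$$k=S\left\lceil\frac{\log\big(2/((1-\gamma)\epsilon)\big)}{\log(1/\gamma)}\right\rceil .$$
*If $S\ge(1-\gamma)^{-2}$ and accuracy is required only on $\Omega$, then $\log(1/\gamma)$ can be replaced by $\frac12\log S$.*

Least-squares model fitting has $k=S^2$ and zero bias, and satisfies both assumptions with $d=S$. Therefore, for fixed $\gamma$, $S\le d\le \mathrm{poly}(S)$ and $\epsilon\le2^{-80}$, the least dimension needed on $\mathcal P$ satisfies
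$$\min\Big\{S^2,\frac{S\log(1/\epsilon)}{\log S}\Big\}\ \lesssim\ k\ \lesssim\ \min\{S^2,\ S\log(1/\epsilon)\}.$$
On $\Omega$, the left side is the correct order once also $\epsilon\le1/S$.

For zero bias we can drop Assumption 3.2 and find the exact dimension. Following Frongillo and Kash (2021), call a method *identifiable* if its minimizer $u(p)$ is unique and each level set of $p\mapsto u(p)$ has the form $\{p\in\mathcal P:\mathbb E_p\,g(z)=0\}$ for some $\mathbb R^k$-valued function $g$.

**Theorem 3.5.** *Suppose a method has zero bias on $\mathcal P$. If it satisfies (C), or is identifiable, or admits a continuous selection of minimizers on $\mathcal P$, then*
$$k\ge S(S+1)/2 .$$
*Conversely, there is a smooth loss on $\mathbb R^{S(S+1)/2}$ with zero bias on $\mathcal P$ whose minimizer is unique, continuous and identifiable.*

**Remark 3.6 (Other smooth losses).** Assume (N), a $C^1$ link, $S\ge8$ and $k\le S^2/8$, but not Assumption 3.2. Let $E$ be the Jacobian in $R$ of the Bellman residual $R-A\psi(u(p))$. We show in Section 4 that
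$$\max_\Omega\|E\|_\infty\ge2^{-17}(S/\gamma)^{-80k/S}. \tag{1}$$
If the bias on $\Omega$ is at most $\epsilon$ and $E$ is $\Lambda$-Lipschitz in $R$ in sup norm, finite differences give $\|E\|_\infty\le2\epsilon/h+2\Lambda h$ for $0<h\le1/2$. The tradeoff of Theorem 3.3 therefore persists, with other constants, whenever $\Lambda\le\epsilon^{-1/2}$.

**Remark 3.7 (Source of the difficulty).** When states are uniform and $P$ is symmetric, the loss $\frac12u_s^2-\frac\gamma2u_su_{s'}-ru_s$ has zero bias with $k=S$ (see Ollivier, 2018, for reversible chains). Both of our lower bounds use skew-symmetric perturbations of the Bellman equation. That equation is also an instrumental-variable regression, with instrument $e_s$ and regressor $e_s-\gamma e_{s'}$. The bounds thus apply to any method for such regressions, or for linear TD fixed points, that covers these instances.

**Remark 3.8 (Connections with prior results).** Theorem 3.5 determines the elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021) of the value function. The closest result we know is that of Jia (2026), who shows that the $n$-th central moment needs $n$ parameters in the identifiable class, although two equations identify it together with the mean. Symmetry of the Hessian as a constraint on losses appears in Fissler and Ziegel (2016). Finocchiaro et al. (2026) study approximate elicitation for discrete targets. Our rates also have analogues for solving linear systems from queries, in the quadratic bound of Rabin (1972) and the iteration bounds of Nemirovsky (1992). Those results do not apply here, because a minimizer of dimension $k$ need not be computable from $k$ linear queries.

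## 4 Analysis

The proof of Theorem 3.3 studies the Jacobian $E$ of the Bellman residual with respect to the rewards. We find a line of models along which the minimizer is fixed and the Bellman matrix is $(\mathrm{Id}+tK)A$, with $K$ skew-symmetric. At the complex time $t=i$, this matrix loses a constant fraction of its rank, which forces a large minor of $E$. The Hessian of the loss cannot degenerate there, since its real part is positive definite. Polynomial inequalities carry this information back to real models at a cost exponential in $k$. On the other hand, small bias makes the same minors of order $\epsilon^{\Omega(S)}$. Comparing the two estimates proves the theorem.

Throughout, assume $k\le S^2/8$ and put $j=\lceil S/8\rceil$. Besides the area formula, we use three classical facts.

- **Remez inequality** (Brudnyi and Ganzburg, 1973). If $B\subset\mathbb R^n$ is a convex body, $B'\subseteq B$ has a fraction $\theta>0$ of its volume, and $q$ is a polynomial of degree at most $k$, then $\sup_B|q|\le(4n/\theta)^k\sup_{B'}|q|$.
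- **Bernstein's growth inequality.** If $q$ is univariate of degree at most $k$ and $0<t_0\le1$, then $|q(i)|\le(3/t_0)^k\max_{[-t_0,t_0]}|q|$.
- **Bihomogeneous Bézout bound** (Morgan and Sommese, 1987). A system of $m+j$ polynomial equations in $(u,y)\in\mathbb R^m\times\mathbb R^j$, each of degree at most $d$ in $u$ and at most one in $y$, has at most $\binom{m+j}{j}d^m$ nonsingular solutions.

We begin by perturbing the objective. Let $\mathcal X=\Omega\times[-\tau,\tau]^k$, and for $x=(P,R,w)\in\mathcal X$ define
$$F(u,x)=L(u,p)+\alpha|u|^2-\langle w,u\rangle .$$

In case (C), take $\alpha=\sqrt\tau$ and let $u(x)$ be the unique minimizer, which is continuous in $x$. Fix $p$ at which $L$ has a minimizer $u_0$. Comparison with $u_0$ shows that, as $\tau\to0$, the points $u(x)$ stay bounded uniformly in $w$, and all their limit points minimize $L(\cdot,p)$.

In case (N), take $\alpha=0$. For small $\tau$, compactness and the implicit function theorem extend $u(p)$ to a continuous family $u(x)$ of critical points with positive definite Hessians.

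In both cases, continuity of $\psi$ and Fatou's lemma let us fix $\tau$ so that
$$\mathcal G_0=\{x:\|\psi(u(x))-V(p)\|_\infty\le2\epsilon\}\quad\text{satisfies}\quad \operatorname{vol}\mathcal G_0\ge\tfrac38\operatorname{vol}\mathcal X. \tag{2}$$

For $u$ in a piece $\sigma$ of dimension $m\le k$, we take all derivatives in $u$ along $\sigma$, in orthonormal coordinates. Define
$$H=\nabla_u^2F,\qquad N=\partial_R\nabla_uF,\qquad E=\mathrm{Id}+A\,D\psi\,H^{-1}N .$$
Along a branch of solutions of $\nabla_uF=0$, the matrix $E$ is the Jacobian in $R$ of the residual $\rho=R-A\psi(u)$. For $I,J\subseteq[S]$ of size $j$, the Schur complement formula gives
$$q_{IJ}:=\det\begin{pmatrix}H&N_{\cdot J}\\-(A\,D\psi)_{I\cdot}&\mathrm{Id}_{IJ}\end{pmatrix}=\det H\cdot\det E_{IJ}. \tag{3}$$
For fixed $u$, the first $m$ columns are affine in $(P,R)$ and the others are constant. Hence $q_{IJ}$ is a polynomial of degree at most $k$ in $(P,R)$. When $m=0$, we set $\det H=1$ and $E=\mathrm{Id}$. We write $E(x)$ for the value of $E$ at $(u(x),x)$.

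The first lemma describes the fibers $\mathcal C_u=\{x\in\mathcal X:u(x)=u\}$. Part (b) is the subgradient argument of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021).

**Lemma 4.1.** *The fibers have the following properties.*

*(a) Each $\mathcal C_u$ is convex, and $H\succ0$ on it.*

*(b) For each $x\in\mathcal C_u$, there is a subspace of directions $(\delta P,\delta R)$, of codimension at most $k$, such that $x+(\delta P,\delta R,0)$ lies in $\mathcal C_u$ whenever it lies in $\mathcal X$.*

*(c) For $u\in\sigma$, let $w_\perp$ be the component of $w$ normal to $\sigma$. Then $\xi=(P,R,w_\perp)$ gives affine coordinates on $\mathcal C_u$, and every Borel set $\mathcal G\subseteq\mathcal X$ satisfies*
$$\operatorname{vol}\mathcal G=\sum_\sigma\int_\sigma\int_{\mathcal C_u\cap\mathcal G}\det H\;d\xi\,du .$$

*Proof.* In case (C), fibers are convex because $F$ is affine in $x$, and $H\succeq2\alpha\,\mathrm{Id}$. Optimality gives subgradients $g_z$ of $\ell(\cdot,z)$ at $u$ such that $w-2\alpha u-\sum_zp_zg_z$ lies in the normal cone of $U$. This certificate remains valid under any change of $p$ that preserves the $k$ coordinates of $\sum_zp_zg_z$, which proves (b).

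In case (N), consider the set of $x\in\mathcal X$ at which the full gradient of $F(\cdot,x)$ vanishes at $u$. It is convex and is defined by $k$ affine equations. The fiber $\mathcal C_u$ is closed in this set. It is also open in it, by continuity of $u(x)$ and local uniqueness in the implicit function theorem. A nonempty fiber therefore equals the whole set, which gives (a) and (b).

For (c), the equation $\nabla_uF=0$ expresses the tangential component of $w$ as a function of $(u,P,R)$ that is affine in $(P,R)$. The resulting map $(u,\xi)\mapsto x$ has Jacobian determinant $\pm\det H$. It is a bijection from $\{(u,\xi):u\in\sigma,\ \xi\in\mathcal C_u\}$ onto $\{x:u(x)\in\sigma\}$. Change variables and sum over the pieces. ∎

Next we show that the minors of $E$ cannot all be small on a large set. This step uses neither the bias nor the degree.

**Lemma 4.2.** *If a Borel set $\mathcal G\subseteq\mathcal X$ has at least a quarter of the volume, then*
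$$\delta:=\sup_{x\in\mathcal G}\max_{I,J}|\det E_{IJ}(x)|\ \ge\ \tfrac12\,4^{-S}\,(3072\,S^6/\gamma)^{-k}.$$

*Proof.* **Choosing a fiber.** Let $\beta=1/(8S^2)$, and let $\mathcal G'$ be the part of $\mathcal G$ where all $|P_{ss'}-1/S|\le(1-\beta)S^{-2}$. This restriction removes at most a fraction $1-(1-\beta)^{S^2}\le1/8$ of $\mathcal X$, so $\mathcal G'$ has at least $1/8$ of the volume. By Lemma 4.1(c), some fiber $\mathcal C_u$ has positive mass under $\det H\,d\xi$, with at least $1/8$ of that mass in $\mathcal G'$. Fix this $u$.

The function $(\det H)^{1/m}$ is concave on $\mathcal C_u$, since $H$ is affine and positive definite there. Hence $\det H\,d\xi$ is the projection of Lebesgue measure on the convex body
$$\{(\xi,y):\xi\in\mathcal C_u,\ y\in[0,(\det H)^{1/m}]^m\},$$
which has dimension $S^2+k\le2S^2$. If $m=0$, we use $\mathcal C_u$ itself.

Choose $x_*\in\mathcal C_u\cap\mathcal G'$ at which $\det H$ is at least half its supremum over that set. Denote the matrices at $x_*$ by $H_*$ and $A_*$. The Remez inequality on the body above and (3) give, for all $I,J$,
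$$\sup_{\mathcal C_u}|q_{IJ}|\le2\delta\,(64S^2)^k\det H_*. \tag{4}$$

**Choosing a line.** For a skew-symmetric $K$ with $K\mathbf 1=0$, consider the direction
$$\delta P=-KA_*/\gamma,\qquad\delta R=0 .$$
It preserves row sums because $A_*\mathbf 1=(1-\gamma)\mathbf 1$. The matrices $K$ whose direction lies in the subspace of Lemma 4.1(b) at $x_*$ form a space $\mathcal K$ of codimension at most $k$ among the skew-symmetric maps on $\mathbf 1^\perp$.

We use an extreme-point argument of the kind in Pataki (1998). Let $K$ be an extreme point of the spectral-norm unit ball of $\mathcal K$. Let $Y\subseteq\mathbf 1^\perp$ be spanned by the singular vectors with singular value below one, and put $n=\dim Y$. Both $Y$ and its orthogonal complement are invariant under $K$.

If $\binom n2>k$, then $\mathcal K$ contains a nonzero matrix supported on $Y$. Adding or subtracting a small multiple of it keeps $K$ in the unit ball, contradicting extremality. Thus $n\le\sqrt{2k}+1\le S/2+1$.

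On the complement of $Y$ in $\mathbf 1^\perp$ we have $K^2=-\mathrm{Id}$. The eigenvalue $i$ therefore has multiplicity at least $S/4-1\ge S/8$. Choose $\Xi\in\mathbb C^{S\times j}$ with orthonormal columns and $K\Xi=i\Xi$. Then
$$\Xi^*(\mathrm{Id}+iK)=0. \tag{5}$$

Move from $x_*$ in the direction associated with $K$, with time parameter $t$. The columns of $A_*$ have norm at most $2$, so the entries of $KA_*$ are at most $2$ in absolute value. The line therefore stays in $\mathcal X$, and hence in $\mathcal C_u$, for $|t|\le t_0=\gamma/(16S^4)$. Regard $q_{IJ}$ as a polynomial in $t$. By (4) and Bernstein's inequality,
$$|q_{IJ}(i)|\le2\delta\,(3072\,S^6/\gamma)^k\det H_*. \tag{6}$$

**Evaluating at $t=i$.** Along the line, $A(t)=(\mathrm{Id}+tK)A_*$ and $H(t)=H_*+tH'$, where $H'$ is real and symmetric. The eigenvalues $\mu_l$ of $H_*^{-1/2}H'H_*^{-1/2}$ are real, so
$$|\det H(i)|=\det H_*\prod_l|1+i\mu_l|\ \ge\ \det H_* .$$
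In particular $E(i)$ is defined, and (5) gives $\Xi^*E(i)\,\Xi=\mathrm{Id}_j$.

Expand the determinant of this product by the Cauchy–Binet formula. There are at most $4^S$ terms, and each minor of $\Xi$ has modulus at most one. Hence $|\det E_{IJ}(i)|\ge4^{-S}$ for some $I,J$. By (3), $|q_{IJ}(i)|\ge4^{-S}\det H_*$. Comparison with (6) proves the lemma. ∎

The last lemma converts small bias into small minors. Bounding a Jacobian by counting preimages is a standard device in tame geometry (Yomdin and Comte, 2004).

**Lemma 4.3.** *For all $I,J$ of size $j$,*
$$\int_{\mathcal G_0}|\det E_{IJ}(x)|\,dx\le(2d^2)^k(16\epsilon)^j\operatorname{vol}\mathcal X .$$

*Proof.* Fix a piece $\sigma$ and all coordinates of $x$ except $R_J$, which ranges over a cube of volume one. Let $B$ be the set of $R_J$ for which $x\in\mathcal G_0$ and $u(x)\in\sigma$.

By continuity and the implicit function theorem, $\rho_I$ agrees on $B$, locally, with a smooth map whose Jacobian is $E_{IJ}$. Partitioning $B$ into countably many such parts and applying the area formula gives
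$$\int_B|\det E_{IJ}|\,dR_J=\int_{\mathbb R^j}\#\{R_J\in B:\rho_I=y,\ \det E_{IJ}\ne0\}\,dy .$$
On $\mathcal G_0$ we have $\|\rho\|_\infty\le2\epsilon\|A\|_\infty\le4\epsilon$. So only a cube of volume $(8\epsilon)^j$ contributes.

Each counted point gives a solution $(u,R_J)$ of
$$\nabla_uF(u,x)=0,\qquad c(u)(R_I-y)-(A\,a(u))_I=0 .$$
The Jacobian determinant of this system at the solution is $c(u)^jq_{IJ}\ne0$. The equations have degree at most $d$ in $u$ and at most one in $R_J$, so there are at most $2^{k+j}d^k$ such points. Sum over the at most $d^k$ pieces and integrate over the remaining coordinates. ∎

*Proof of Theorem 3.3.* Sum Lemma 4.3 over $I,J$ and apply Markov's inequality. By (2), there is a set with at least a quarter of the volume on which every minor is at most $8\cdot4^S(2d^2)^k(16\epsilon)^j$ in absolute value. Lemma 4.2 then gives
$$1\le16^{S+1}\,(6144\,S^6d^2/\gamma)^k\,(16\epsilon)^j\le(Sd/\gamma)^{10k}\,(2^{40}\epsilon)^j,$$
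where we used $6144\le(Sd)^4$ and $S+1\le9j$. Taking logarithms and using $j\ge S/8$ completes the proof. ∎

To obtain (1), treat $\mathbb R^k$ as a single piece. Lemmas 4.1 and 4.2 need only a $C^2$ loss and a $C^1$ link. Apply Lemma 4.2 with $\mathcal G=\mathcal X$, use $|\det E_{IJ}|\le\|E\|_\infty^j$, and let $\tau\to0$.

## 5 Constructions

**The stacked loss (Theorem 3.4).** We fit several Bellman iterates at once, as in Vincent et al. (2025), with rapidly decreasing weights. Let $P_0=0$ for the first claim and $P_0=\mathbf 1\mathbf 1^\top/S$ for the second. Put $A_0=\mathrm{Id}-\gamma P_0$. With parameters $u_1,\dots,u_T\in\mathbb R^S$, $u_0=0$ and link $\psi(u)=u_T$, define
$$\ell(u,z)=\sum_{t=1}^T\lambda^t\Big((A_0u_t)(s)-r-\gamma u_{t-1}(s')+\gamma(P_0u_{t-1})(s)\Big)^2 .$$
This is a convex quadratic loss. Let $D$ be the diagonal matrix of state probabilities. Dividing the optimality condition for $u_t$ by $2\lambda^t$ gives
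$$A_0^\top D\big(A_0u_t-R-\gamma(P-P_0)u_{t-1}\big)+\lambda f_t(u,p)=0,$$
where $f_t$ is affine in $u$ with coefficients bounded over $\mathcal P$.

At $\lambda=0$ this system is block triangular and invertible. By compactness of $\mathcal P$, its solution converges uniformly as $\lambda\to0$ to the iterates
$$u_t=A_0^{-1}\big(R+\gamma(P-P_0)u_{t-1}\big).$$
This iteration has fixed point $V$. Its contraction factor in sup norm is $\gamma$ when $P_0=0$. For the uniform $P_0$, it is at most $1/((1-\gamma)S)\le S^{-1/2}$ on $\Omega$. Since $\|V\|_\infty\le1/(1-\gamma)$, the stated choices of $T=k/S$ give limiting error at most $\epsilon/2$. A small enough $\lambda>0$ proves the theorem. ∎

**The polar loss (upper bound in Theorem 3.5).** Define the linear maps
$$M(p)=\sum_zp_z\,e_s(e_s-\gamma e_{s'})^\top,\qquad b(p)=\sum_zp_z\,r\,e_s. \tag{7}$$
Then $M(p)V(p)=b(p)$, so the kernel of $B(p)=[M(p),-b(p)]$ is spanned by $(V(p),1)$. The matrix $M(p)$ is strictly diagonally dominant with positive diagonal, and hence has positive leading principal minors.

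Let $\mathcal Q$ be the set of $S\times(S+1)$ matrices with orthonormal rows and positive leading principal minors. Gram–Schmidt orthonormalization maps the $S\times(S+1)$ upper triangular matrices with unit diagonal diffeomorphically onto $\mathcal Q$, with inverse given by LU factorization. This identifies $\mathcal Q$ with $\mathbb R^{S(S+1)/2}$. Define
$$\ell(Q,z)=-\lambda^s\,(Q_{s,s}-\gamma Q_{s,s'}-rQ_{s,S+1}),$$
and let $\psi(Q)$ be the solution $v$ of $Q(v,1)=0$.

The objective is $-\langle Q,\Lambda B(p)\rangle$, where $\Lambda=\operatorname{diag}(\lambda,\dots,\lambda^S)$. By the singular value decomposition, its unique minimizer over all matrices with orthonormal rows is the polar factor $(\Lambda BB^\top\Lambda)^{-1/2}\Lambda B$. This matrix is continuous in $p$ and has the same kernel as $B(p)$.

We claim that, for small $\lambda$, it lies in $\mathcal Q$ for every $p\in\mathcal P$. Write $B=WQ$, where $W=BQ^\top$ is bounded and $\Lambda W$ is symmetric positive definite. Then $W_{ss}>0$ and $W_{st}=\lambda^{t-s}W_{ts}$ for $s<t$. Along any sequence with $\lambda\to0$ and $(p,Q)$ convergent, the limit of $W$ is lower triangular. It is invertible because $B$ has full rank, so its diagonal is positive. The limit of $Q=W^{-1}B$ thus has positive leading minors. Compactness proves the claim, and so the bias is zero.

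Finally, fix a matrix $Q$ that is the minimizer for some distribution. Consider the $S+\binom S2$ linear conditions on $p$ that $B(p)$ annihilates $\ker Q$ and that $\Lambda B(p)Q^\top$ is symmetric. They hold on the level set of $Q$. On the convex subset of $\mathcal P$ that they define, the symmetric matrix is always invertible and is positive definite at one point. It is therefore positive definite throughout, and $Q$ is the polar factor throughout. This proves identifiability. ∎

## 6 Discussion

Within the classes studied here, reducing policy evaluation to a single loss minimization has a definite price. Each further factor of $\mathrm{poly}(S)$ in accuracy costs on the order of $S$ parameters, until their number is comparable to that of a transition model. Saddle-point methods avoid this price because their Hessian is indefinite, so $\det H(i)$ can vanish in Lemma 4.2.

Several refinements remain open. We have not determined the dependence on $1/(1-\gamma)$, or removed the factor $\log S$ between the bounds on $\mathcal P$. For positive bias we need Assumption 3.2 or the smoothness in Remark 3.6, and we do not know whether convexity alone suffices. For zero bias, the least dimension of a convex loss lies between $S(S+1)/2$ and $S^2$.

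## A From zero bias to the exact dimension

We prove the lower bound in Theorem 3.5. The loss may have no derivatives, so we work with its optimal value. The first lemma shows that the segments on which a convex function is affine cannot rotate around one another.

**Lemma A.1.** *Let $\mathcal T$ be a Euclidean space, $\Phi:\mathcal T\to\mathbb R^S$ a linear surjection, and $K$ a skew-symmetric matrix. Let $g$ be finite and convex near $[-1,1]\times\{0\}\subset\mathbb R\times\mathcal T$, with $g(0,0)=0$ and $g(0,y)>0$ for small $y\ne0$. Suppose that for every small $y$, the function $g$ is affine on a segment $\{(t,y+th(y)):|t|\le1\}$, where*
$$h(y)\to0\quad\text{and}\quad\Phi h(y)=(K+o(1))\,\Phi y\qquad\text{as }y\to0 .$$
*Then $K=0$.*

*Proof.* Fix a small closed ball around $0$ in $\mathcal T$. For $\kappa>0$ and $w\in\mathbb R^S$, let $y_\kappa(w)$ minimize $\kappa g(0,y)+\frac12|w-\Phi y|^2$ over this ball. Put
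$$Y_\kappa(w)=\Phi y_\kappa(w),\qquad X_\kappa(w)=w-Y_\kappa(w).$$
The map $Y_\kappa$ is the proximal map of $\kappa$ times a closed convex function minimized at zero. Hence $X_\kappa$ and $Y_\kappa$ are 1-Lipschitz gradients of convex functions (Rockafellar, 1970, §31). They vanish at zero and are continuous in $\kappa$. The matrix $H_\kappa=DX_\kappa$ exists almost everywhere and is symmetric, with $0\preceq H_\kappa\preceq\mathrm{Id}$.

Let $\Phi^+$ be a right inverse of $\Phi$. For small $w$, comparison with $y=\Phi^+w$ and with $y=0$ gives
$$\kappa g(0,y_\kappa(w))+\tfrac12|X_\kappa(w)|^2\le\min\{\kappa g(0,\Phi^+w),\ \tfrac12|w|^2\}.$$
It follows that $y_\kappa(w)\to0$ as $w\to0$, uniformly in $\kappa$. It also follows that $X_\kappa(w)\to0$ as $\kappa\to0$ and $X_\kappa(w)\to w$ as $\kappa\to\infty$.

**A potential.** Fix $\kappa$ and omit it from the notation. For small $w$, the point $y(w)$ is interior to the ball, so $\Phi^\top X(w)$ is a subgradient of $\kappa g(0,\cdot)$ there. By the subdifferential chain rule, it extends to an affine minorant of $\kappa g$ of the form
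$$a_w(t,y)=-\varphi(w)\,t+\langle X(w),\Phi y\rangle+c(w),$$
with equality at $(0,y(w))$. Equality then holds on the whole segment through that point, so $a_w-a_{w'}\ge0$ on the segment.

Let $\beta(w,w')\ge0$ be the value of this difference at $t=0$. Evaluating it at $t=\pm1$ gives
$$\big|\varphi(w')-\varphi(w)-\langle\Phi h(y(w)),X(w')-X(w)\rangle\big|\le\beta(w,w').$$
Moreover,
$$\beta(w,w')+\beta(w',w)=\langle X(w)-X(w'),Y(w)-Y(w')\rangle\le|w-w'|^2 .$$
Thus $\varphi$ is Lipschitz near zero, and almost everywhere
$$\nabla\varphi=H\,\Phi h(y(w))=HKY+o(|w|), \tag{8}$$
uniformly in $\kappa$.

**Rescaling.** Suppose $K\ne0$, and let $\Pi$ be the orthogonal projection onto its range. Consider the mean of $\operatorname{tr}(\Pi H_\kappa)$ over the ball of radius $1/n$, for large $n$. By the divergence theorem it is continuous in $\kappa$, with limits $0$ and $\operatorname{rank}K$. Choose $\kappa_n$ for which the mean equals $1/2$.

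The functions $nX_{\kappa_n}(w/n)$ and $n^2(\varphi_{\kappa_n}(w/n)-\varphi_{\kappa_n}(0))$ are uniformly Lipschitz on the unit ball. Along a subsequence they converge uniformly, and their derivatives converge weak-\*. Denote the limits by $X$ and $\varphi$, and put $H=DX$ and $Y=w-X$. Then $X$ is a gradient, $0\preceq H\preceq\mathrm{Id}$, and $\operatorname{tr}(\Pi H)$ has mean $1/2$. By (8), $\nabla\varphi=HKY$.

**Rigidity.** For Lipschitz functions $f_1,f_2$, mollification gives the distributional identity
$$\partial_b(f_1\partial_af_2)-\partial_a(f_1\partial_bf_2)=\partial_bf_1\,\partial_af_2-\partial_af_1\,\partial_bf_2 .$$
Applying it to $\partial_a\varphi=\sum_l(KY)_l\,\partial_aX_l$ shows that $HK(\mathrm{Id}-H)$ is symmetric almost everywhere. Since $K$ is skew-symmetric,
$$0=\operatorname{tr}\big(K^\top HK(\mathrm{Id}-H)\big)=\big\|H^{1/2}K(\mathrm{Id}-H)^{1/2}\big\|_F^2 .$$
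Hence $HK=HKH$, and transposing gives $KH=HKH$. So $H$ commutes with $K$ and $H^2K=HK$. Consequently $H\Pi$ is a projection almost everywhere, and its trace is an integer.

Let $\Theta$ be the third distributional derivative of a potential of $X$. It is a symmetric trilinear form. The identity $HK=KH$ gives $\Theta(Ka,b,c)=-\Theta(a,Kb,c)$. Using this three times,
$$\Theta(Ka,b,c)=-\Theta(a,Kb,c)=\Theta(a,b,Kc)=-\Theta(Ka,b,c).$$
All derivatives of $HK$ therefore vanish, so $H\Pi$ is constant. Its trace is both an integer and $1/2$, a contradiction. ∎

*Proof of the lower bound in Theorem 3.5.* Suppose $k<S(S+1)/2$. Let $O\subset\mathbb R^{2S^2}$ be the open convex cone generated by the relative interior of $\mathcal P$. Extend $L$ linearly in $p$, and extend $V$ by $V=M^{-1}b$, with $M,b$ from (7). The function $G(p)=-\min_uL(u,p)$ is finite and convex on $O$.

If $G$ is affine on a segment, then a minimizer at its midpoint is a minimizer on the whole segment. By zero bias,
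$$V\text{ is constant on every segment on which }G\text{ is affine.} \tag{9}$$

**Flat directions.** Let $D_p$ be the set of directions $\delta$ such that $G$ is affine on $[p-\eta\delta,p+\eta\delta]$ for some $\eta>0$. A supporting affine function at $p$ agrees with $G$ on all these segments, and hence on their convex hull. So $D_p$ is a subspace, and $G$ is affine near $p$ in $p+D_p$.

We claim that $D_p$ has codimension at most $k$. Under (C), this follows from the subgradient argument in Lemma 4.1. For an identifiable method it follows from the definition. For a continuous selection, apply the Borsuk–Ulam theorem to a small sphere around $p$ in any $(k+1)$-dimensional affine subspace. Two antipodal points share a minimizer, which is then optimal on the segment between them. Thus $D_p$ meets every $(k+1)$-dimensional subspace nontrivially, proving the claim.

**A base point.** Let $O_{l,\eta}$ be the set of points $p\in O$, at distance at least $2\eta$ from the boundary, such that $G$ is affine on some $l$-dimensional disc of radius $\eta$ centered at $p$. These sets are closed. Take the largest $l$ for which some $O_{l,\eta}$ has nonempty interior $O'$. Baire's theorem shows that such an $l$ exists and is at least $2S^2-k$. The sets $O_{l+1,1/n}$ are nowhere dense, so it also gives a point $p\in O'$ with $\dim D_p=l$.

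Put $\mathcal T=D_p^\perp$, which is nonzero by (9), and restrict $G$ to a small closed ball around $p$ in $p+\mathcal T$. The point $(p,G(p))$ is extreme in the epigraph of this restriction. By Straszewicz's theorem, every extreme point of a closed convex set is a limit of exposed points (Rockafellar, 1970, Theorem 18.6). We thus obtain a point $q\in O'$ interior to the ball and an affine function $a$ such that $G-a$ vanishes at $q$ and is positive elsewhere on the ball. In particular $D_q\cap\mathcal T=\{0\}$. Since $\dim D_q\ge l$, the spaces $D_q$ and $\mathcal T$ are complementary.

For small $y\in\mathcal T$, choose an $l$-dimensional disc of radius $\eta$ centered at $q+y$ on which $G$ is affine. As $y\to0$, every limit of these discs lies in $q+D_q$, so their direction spaces converge to $D_q$. Hence, for any $\Delta\in D_q$ with $|\Delta|<\eta$, there are vectors $h(y)\in\mathcal T$ tending to zero such that
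$$G\text{ is affine on }\{q+y+t(\Delta+h(y)):|t|\le1\}. \tag{10}$$

**A skew direction.** Let $v=V(q)$ and $\Phi\delta=b(\delta)-M(\delta)v$. Because $0<\gamma<1$, the map $\delta\mapsto(M(\delta),b(\delta))$ is onto $\mathbb R^{S\times S}\times\mathbb R^S$. By (9), $D_q\subseteq\ker\Phi$. Therefore $\Phi$ maps $\mathcal T$ onto $\mathbb R^S$, and $D_q$ has codimension at most $k-S<\binom S2$ in $\ker\Phi$.

The map $\Delta\mapsto M(\Delta)M(q)^{-1}$ sends $\ker\Phi$ onto all $S\times S$ matrices. The image of $D_q$ has codimension less than $\binom S2$, so it contains a nonzero skew-symmetric matrix $K$. Choose a corresponding $\Delta\in D_q$, and rescale both so that $|\Delta|<\eta$.

By (9), $V$ has a constant value $v'$ on the segment in (10). The Bellman equation along that segment, together with $\Phi\Delta=0$, gives
$$\Phi y=M(q+y)(v'-v),\qquad\Phi h(y)=M(\Delta+h(y))(v'-v).$$
Hence $\Phi h(y)=(K+o(1))\Phi y$. Lemma A.1, applied to $g(t,y)=G(q+t\Delta+y)-a(q+y)$, yields $K=0$. This contradiction proves that $k\ge S(S+1)/2$. ∎
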